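# Price Formation with a Major Player beyond Quadratic Costs: Volatility without Fundamental Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the market-clearing model of Fujii and Takahashi, in which a major firm commits to a trading strategy against price-taking minor firms. There is one security, and the minor firms have a smooth, uniformly convex holding cost $f$. If $f$ is quadratic, a market without fundamental noise has a deterministic price. For every other $f$, we prove that any square-integrable martingale is approximated, together with its flow of information, by the equilibrium price of a market without fundamental noise or private information. The approximation holds on a window ending before the terminal date. The market has a large fee, a large order flow and a convex cost for the major firm that depends on the martingale. The randomness comes from the major firm, and all her optimal strategies create it. For every non-quadratic $f$ we also construct a market with no equilibrium in the Brownian filtration. Both results hold for each population size $N\ge2$ and in the mean field model.

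## 1 Introduction

Mathematical finance usually treats the volatility of a security as an input. Equilibrium theory tries to derive it from the agents' behavior, but usually still traces it to outside shocks. One would like to know whether optimal trading alone can produce volatility, and if so, which kinds.

Mean field games [18, 19] have made large equilibrium models tractable. A major agent was introduced by Huang [17], and the version in which she moves first was developed by Bensoussan, Chau & Yam [5]. Weak solutions of such leader–follower problems were obtained by Djete [11] and, for a privately informed leader, by Bergault, Cardaliaguet & Rainer [6]. For Nash equilibria with a major agent on long horizons, see Meynard [20].

Price formation under market clearing was studied by Gomes & Saúde [16] and Fujii & Takahashi [14]; see Cecchin et al. [9] for asymmetric information. Féron, Tankov & Tinsi [12] treat a major trader with prescribed linear impact. Fujii & Takahashi [15] derived her impact from market clearing and proved that a unique equilibrium exists in the Brownian filtration. They allow a general convex cost for the major agent, but their verification theorem needs the minor agents' marginal costs to be affine. The same restriction appears in [13]. It is natural to ask whether this restriction is only technical.

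We show that it is not. Fix a holding cost $f$ with $\inf f''>0$ and bounded continuous derivatives of orders two to four. Call a market *noise-free* if all its data are deterministic. The major agent may still randomize publicly.

- If $f$ is quadratic, every noise-free market has a unique equilibrium, and its price is deterministic (Theorem 3.1).
- If $f$ is not quadratic, then for every square-integrable martingale $M$ on $[0,1]$ there is a noise-free market, with horizon $T>1$, all of whose equilibrium prices are as close to $M$ on $[0,1]$ as we wish (Theorem 5.1). The agents' forecasts of the price are also close to those of $M$. The conclusion survives small fundamental noise.
- If $f$ is not quadratic, some noise-free market has no equilibrium in the Brownian filtration (Theorem 6.1). Its only optimal plan is to toss a coin at a fixed date, neither earlier nor later.

The second result covers the Bachelier and Black–Scholes models and every square-integrable local, stochastic or rough volatility martingale. It applies to $f(x)=x^2/2+\theta\cos x$ for arbitrarily small $\theta>0$. The third shows that the existence theorem of [15] extends to no other cost in our class.

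The mechanism is as follows. Minor agents with different inventories have different local risk aversions, so news about the major agent's future orders makes them trade with each other. When $f'''\neq0$, this redistribution moves the price she pays. She therefore cares about what the market knows at each date. We construct her cost so that she wants her position to be random, while this effect determines when the randomness is revealed. The construction uses a large fee and a large order flow, and her convex holding cost depends on $M$. The theorem describes what the model permits. It is not a calibration.

That a dominant trader can profit from destabilizing prices goes back to Newbery [21]; Banerjee, Jagannathan & Wang [4] give a two-period example without fundamental uncertainty. Related ideas are sunspot equilibria [8] and random contracts [2]. De Meyer & Moussa Saley [10] obtain Brownian prices from strategic randomization, but there, as in [6], the leader has private information. Designing a convex objective to generate prescribed dynamics is the idea of Boldrin & Montrucchio [7] for deterministic growth paths. We know of no earlier result that realizes all martingales under symmetric information, or that shows quadratic costs to be necessary in [15].

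Section 2 fixes notation, and Section 3 gives the model and the existence results. Section 4 rescales the major agent's problem. Sections 5 and 6 prove the two main theorems. Section 7 states the resulting dichotomy and treats the mean field model. An approximation lemma is proved in the Appendix.

## 2 Notations

Fix $N\ge2$, $T>1$ and $\gamma>0$. A *basis* is a filtered probability space satisfying the usual conditions and carrying a Brownian motion $W$ of a fixed dimension $d_0\ge1$. It is the *Brownian basis* if the filtration is generated by $W$. We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. The constant $C$ may change from line to line and never depends on the basis. Integrals without limits are over $[0,T]$.

- $\|y\|^2=\mathbb E\int|y_t|^2dt$, and $\mathbb H^2$ is the space of progressively measurable $y$ with $\|y\|<\infty$.
- $\mathbb H^2_*=\mathbb H^2\times L^2(\mathcal F_T)$, with norm $\|y\|_*^2=\|y\|^2+\mathbb E|y_T|^2$.
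- For $y,y'\in\mathbb R^N$, put $\mathfrak m(y)=\frac1N\sum_iy^i$, $\ y^\circ=y-\mathfrak m(y)$, $\ y\cdot y'=\mathfrak m(yy')$, $\ |y|^2=y\cdot y$ and $\mathrm{Cov}(y,y')=y^\circ\cdot y'$. Functions and products act componentwise, and scalars are identified with constant vectors.

For $R_0=0$ and $\dot R\in\mathbb H^2$, Fubini's theorem gives
$$\mathbb E\int\dot R_t\,\mathbb E_t\Big[\chi+\int_t^Th_s\,ds\Big]dt=\mathbb E\Big[R_T\chi+\int R_th_t\,dt\Big].\tag{2.1}$$

We compare prices through their forecasts, in the spirit of Aldous [1]. For an integrable $L^2[0,1]$-valued random variable $Z$ on a filtered space, let $\Pi^Z_t=\mathcal L(Z|\mathcal F_t)$. With $\mathcal W$ the 1-Wasserstein distance over $L^2[0,1]$, define
$$\mathsf d(Z,Z')=\inf\mathbb E\int_0^1\mathcal W(\Pi^Z_t,\Pi^{Z'}_t)\,dt,$$
where the infimum is over couplings of the two forecast processes. This is a pseudometric, and it dominates $\mathcal W(\mathcal L(Z),\mathcal L(Z'))$. On a common filtered space, $\mathsf d(Z,Z')\le\mathbb E|Z-Z'|_{L^2[0,1]}$. Prices are restricted to $[0,1]$ when $\mathsf d$ is applied.

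## 3 Equilibrium with general convex holding costs

### 3.1 Problem description

Minor agent $i$ chooses a trading speed $\alpha^i\in\mathbb H^2$. The vector of positions is
$$X_t=z_t+A_t,\qquad A_t=\int_0^t\alpha_s\,ds,\qquad z_t=\xi+\int_0^tl_s\,ds+\sigma W_t.$$
Here $\xi\in\mathbb R^N$, $\sigma\in\mathbb R^{N\times d_0}$, and the client order flow $l$ is a bounded deterministic scalar function. Taking the price $\varpi\in\mathbb H^2$ as given, agent $i$ minimizes
$$\mathbb E\Big[\int\Big(\varpi_t\alpha^i_t+\frac\Lambda2(\alpha^i_t)^2+f(X^i_t)-cX^i_t\Big)dt+\frac\gamma2(X_T^i)^2-vX^i_T\Big].$$
The fee $\Lambda>0$, the coupon $c$ and the payoff $v$ are constants.

The major agent trades at speed $\beta\in\mathbb H^2$ per minor agent, and $x^0_t=\int_0^t\beta_s\,ds$. A price clears the market if the minor agents' optimal speeds satisfy $\mathfrak m(\alpha)+\beta=0$. With $\varpi$ the clearing price for $\beta$, she minimizes
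$$J(\beta)=\mathbb E\Big[\int\Big(\varpi_t\beta_t+\frac{\Lambda^0_t}2\beta_t^2+f_0(t,x^0_t)\Big)dt+g_0(x^0_T)\Big].$$

The next two assumptions are in force throughout.

**Assumption 3.1 (Minor).** $f\in C^4(\mathbb R)$, $\inf f''>0$, and $f'',f''',f''''$ are bounded.

**Assumption 3.2 (Major).** $\Lambda^0\ge0$ is bounded and Borel. The functions $f_0(t,\cdot)$ and $g_0$ are uniformly convex with Lipschitz derivatives, uniformly in $t$. The function $f_0$ is Borel, and $f_0(\cdot,0)$ and $\partial_xf_0(\cdot,0)$ are bounded.

A *market* is a choice of $(\xi,l,\sigma,\Lambda,\Lambda^0,c,v,f_0,g_0)$. It is *noise-free* if $\sigma=0$. A *cost shock* $c^0\in\mathbb H^2_*$ adds $\langle c^0,x^0\rangle_*$ to $J$; there is none unless we say so.

This is the model of [15] with one security and mark-to-market weight zero, so their restriction $\beta_T=0$ plays no role. The initial positions can be absorbed into agent-specific costs. The only assumption of [15] that we drop is that $f'$ is affine.

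**Definition 3.1.** A *strong equilibrium* is a minimizer of $J$ on the Brownian basis. A *weak equilibrium* is a basis and a strategy that minimize $J$ over all bases and strategies.

The first notion is that of [15]. In the second, the major agent may use any public randomization. In both, all agents have the same information.

### 3.2 The clearing price for a given $\beta$

**Lemma 3.1.** *On any basis, each $\beta$ has a unique clearing price. It is determined by*
$$\varpi=\Lambda\beta-\mathfrak m(Y),\qquad\Lambda\alpha^\circ=-Y^\circ,\qquad Y_t=\mathbb E_t\Big[\gamma X_T-v+\int_t^T(f'(X_s)-c)\,ds\Big].\tag{3.1}$$
*The processes $\alpha^\circ,Y\in\mathbb H^2$ are Lipschitz functions of $z-x^0\in\mathbb H^2_*$, and are deterministic when $z-x^0$ is. With $a=-x^0$,*
$$\mathbb E\int\varpi\beta\,dt=\mathbb E\Big[\int\big(\Lambda\beta^2+a\,(\mathfrak m(f'(X))-c)\big)dt+a_T(\gamma\mathfrak m(X_T)-v)\Big]\tag{3.2}$$
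$$=\mathbb E\Big[\int\big(\Lambda|\alpha|^2+A\cdot(f'(X)-c)\big)dt+A_T\cdot(\gamma X_T-v)\Big].\tag{3.3}$$
*Moreover, $J(\beta)\ge\Lambda\|\alpha\|^2-C\ge\Lambda\|\beta\|^2-C$.*

*Proof.* By convexity and (2.1), $\alpha^i$ is optimal if and only if $\varpi+\Lambda\alpha^i+Y^i=0$. Together with clearing, this is (3.1). The equation $\Lambda\alpha^\circ=-Y^\circ$ is the first-order condition for minimizing
$$\mathbb E\Big[\int\Big(\frac\Lambda2|\alpha^\circ|^2+\mathfrak m\big(f(z+a+A^\circ)\big)\Big)dt+\frac\gamma2|z_T+a_T+A_T^\circ|^2\Big]$$
over $\alpha^\circ$. The gradient is strongly monotone in $\alpha^\circ$ and Lipschitz in $(\alpha^\circ,z+a)$. This gives existence, uniqueness and Lipschitz dependence. If $z+a$ is deterministic, the deterministic minimizer solves the equation.

Both identities follow from (2.1); for (3.3) use $\varpi\beta=(\Lambda\alpha+Y)\cdot\alpha$. By uniform convexity, the terms of (3.3) containing $A$ are bounded below by $-C(1+\sup_t|z_t|^2)$. This gives the last claim. ∎

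### 3.3 Existence of optimal strategies for the major agent

**Theorem 3.1.**

*(i) Every market has a weak equilibrium.*

*(ii) On any given basis, the major agent has a unique optimal strategy for all cost shocks in a dense $G_\delta$ subset of $\mathbb H^2_*$.*

*(iii) If $f$ is quadratic and $\sigma=0$, the optimal strategy is unique, deterministic and the same on all bases. Its price is deterministic.*

*Proof.* (i) Take a minimizing sequence. Since $\|\alpha\|$ is bounded, the laws of $(A,W)$ are tight on the space of continuous paths. Take a limit point, with the augmented canonical filtration. Independence of increments passes to the limit, so $W$ is a Brownian motion for this filtration.

By (3.3), $J$ is the expectation of a lower semicontinuous functional of $(A,W)$. This functional is infinite unless $A\in H^1$, and is bounded below by $-C(1+\sup|W|^2)$. Its expectation under the limit law is therefore at most the infimum.

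It remains to check (3.1). Put
$$B_t=\Lambda A^\circ_t+\int_0^t\Big(\gamma X_T+\int_s^Tf'(X_r)\,dr\Big)^\circ ds.$$
The equation $\Lambda\alpha^\circ=-Y^\circ$ says that $\dot B$ is orthogonal to $\mathbb H^2$. It implies $\mathbb E[(B_t-B_s)\chi]=0$ for $s<t$ and every bounded continuous function $\chi$ of $(A,W)$ up to time $s$. Since $B$ is a continuous functional of linear growth, these identities pass to the limit. The processes $\chi\mathbf 1_{(s,t]}$ span a dense subspace of $\mathbb H^2$, so (3.1) holds with $\beta=-\mathfrak m(\dot A)$.

(ii) The value $\mathcal V(c^0)=\inf_\beta\{J(\beta)+\langle c^0,x^0\rangle_*\}$ is concave and locally bounded. By Asplund's theorem [3], a continuous concave function on a Hilbert space is Fréchet differentiable on a dense $G_\delta$ set. Let $c^0$ be in this set, with derivative $y$. Along any minimizing sequence,
$$\langle h,x^{0,n}-y\rangle_*\ge\mathcal V(c^0+h)-\mathcal V(c^0)-\langle h,y\rangle_*-o(1)$$
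uniformly in $h$. Hence $x^{0,n}\to y$ in $\mathbb H^2_*$. By Lemma 3.1, $J$ is the sum of $\mathbb E\int(\Lambda+\Lambda^0/2)\beta^2dt$ and a continuous function of $x^0\in\mathbb H^2_*$. So any weak limit point of the sequence is optimal. Every optimum has $x^0=y$.

(iii) Here $\mathfrak m(f'(X))=f'(\mathfrak m(z)+a)$. By (3.2), $J(\beta)=\mathbb E[j(\beta)]$ for a strictly convex, continuous and coercive $j$ on $L^2[0,T]$. The optimal strategy is the minimizer of $j$. ∎

## 4 A market with a large order flow

### 4.1 Dispersed inventories

**Assumption 4.1 (Dispersion).** $\ \mathfrak m(f'''(\xi))\,\mathrm{Cov}(f''(\xi),f'''(\xi))>0.$

This says that a small common shift of the inventories moves the mean and the variance of the risk aversions $f''(\xi^i)$ in the same direction.

**Lemma 4.1.** *If $f$ is not quadratic, some $\xi\in\mathbb R^N$ satisfies (Dispersion).*

*Proof.* Choose $y$ with $f'''(y)\ne0$, so that $f''(y)>\inf f''$. For small $\delta>0$, a minimizer $y'$ of $f''(x)+\delta\sqrt{1+x^2}$ satisfies $f''(y')<f''(y)$ and $|f'''(y')|<|f'''(y)|/N$. For $\xi=(y,y',\dots,y')$, both factors have the sign of $f'''(y)$. ∎

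### 4.2 The rescaled problem

Assume (Dispersion). Let $q>0$, let $\kappa\ge1$ be a nonincreasing step function, and let $\epsilon>0$ be small. Put
$$b_t=\int_0^t\frac{\kappa_T}{\kappa_s}\,ds,\qquad k=-\frac q{\mathrm{Cov}(f''(\xi),f'''(\xi))},\qquad K=\frac k{\epsilon^2}.$$
Consider the noise-free market with
$$\Lambda=\frac1\epsilon,\quad\Lambda^0=\frac{2(\kappa-1)}\epsilon,\quad l=-K\dot b,\quad c=\mathfrak m(f'(\xi)),\quad v=\frac K\epsilon+\gamma\mathfrak m(\xi).\tag{4.1}$$
The costs $f_0,g_0$ are chosen below. We describe a strategy by the process $x$ defined by $a_t=Kb_t+\epsilon x_t$. Thus $x$ is any process with $x_0=0$ and $\dot x\in\mathbb H^2$.

By (3.1), $\dot X=\epsilon\dot x-\epsilon Y^\circ$. For $x=0$ the positions form a deterministic path $\zeta=\xi+O(\epsilon)$. In general,
$$X=\zeta+\epsilon x+\epsilon^2u,\qquad\dot u_t=-\mathbb E_t[\Xi_t],\qquad\Xi_t=\epsilon\gamma u_T+\int_t^T\Phi(s,x_s,u_s)\,ds,\tag{4.2}$$
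where $u_0=0$, $\mathfrak m(u)=0$ and
$$\Phi(t,x,u)=\epsilon^{-1}\big(f'(\zeta_t+\epsilon x+\epsilon^2u)-f'(\zeta_t)\big)^\circ.$$
The Lipschitz constants of $\Phi$ are $O(1)$ in $x$ and $O(\epsilon)$ in $u$. So (4.2) is a contraction, and $\|\dot u\|\le C\|x\|$. The price satisfies
$$\big\|\varpi+\dot x-K(1-\dot b)/\epsilon\big\|\le C\epsilon(1+\|\dot x\|),\tag{4.3}$$
with $C$ independent of $q$.

Let $\rho$ be the deterministic solution of the linear equation
$$\dot\rho_t=\dot b_t-\epsilon\Big(\gamma\rho_T+\int_t^Tf''(\zeta_s)\rho_s\,ds\Big)^\circ,\qquad\rho_0=0.$$
It exists by contraction, and $\mathfrak m(\rho)=b$ and $\rho_t=b_t+O(\epsilon t)$. Define
$$\begin{aligned}L(t,x,u)={}&\frac k{\epsilon^3}\,\rho_t\cdot\big(f'(\zeta_t+\epsilon x+\epsilon^2u)-f'(\zeta_t+\epsilon x)-\epsilon^2f''(\zeta_t)u\big)\\&+x\,\mathfrak m\big(f'(\zeta_t+\epsilon x+\epsilon^2u)-f'(\zeta_t)\big).\end{aligned}$$
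Put also $\Upsilon(x)=(|x|-\epsilon^{-1/2})^+$ and $\gamma_\epsilon=(1+\gamma)\epsilon$.

A *potential* is a Borel function $\phi(t,x)$ with the following properties: $\phi(\cdot,0)$ and $\partial_x\phi(\cdot,0)$ are bounded; $\partial_x\phi$ is Lipschitz in $x$, uniformly in $t$; and for some $t_*>0$, $\phi(t,x)-x^2$ is convex in $x$ for $t\le t_*$. A potential need not be convex at later times.

**Proposition 4.1.** *Let $\phi$ be a potential. For small $\epsilon$ there are $f_0,g_0$ satisfying (Major) such that $J=\mathrm{const}+\epsilon\mathcal J_\epsilon$ on every basis, where*
$$\mathcal J_\epsilon(x)=\mathbb E\Big[\int\Big(\kappa\dot x^2+\phi(t,x)+L(t,x,u)+\frac{C_1}\epsilon\Upsilon(x)^2\Big)dt+\gamma_\epsilon x_T^2\Big]$$
*and $C_1\ge1$ does not depend on $\epsilon$. The threshold for $\epsilon$ depends on $\phi$ only through $t_*$ and the Lipschitz constant of $\partial_x\phi$.*

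*Proof.* Compute $\mathbb E\int\dot\rho^\circ\cdot\dot u\,dt$ by (2.1), once from the equation for $u$ and once from that for $\rho$. The terminal terms agree, so
$$\mathbb E\int\rho^\circ\cdot(f'(X)-f'(\zeta))\,dt=\epsilon^2\,\mathbb E\int\rho\cdot(f''(\zeta)u)\,dt.$$
Since $b=\rho-\rho^\circ$, it follows that
$$\mathbb E\int b\,\mathfrak m(f'(X))\,dt=\mathrm{const}+\mathbb E\int\rho\cdot\big(f'(X)-\epsilon^2f''(\zeta)u\big)dt.\tag{4.4}$$
Define $f_0$ by
$$\begin{aligned}\epsilon^{-1}f_0(t,-Kb_t-\epsilon x)={}&\phi(t,x)-\frac k{\epsilon^3}\rho_t\cdot f'(\zeta_t+\epsilon x)\\&-x\big(\mathfrak m(f'(\zeta_t))-c\big)+\frac{C_1}\epsilon\Upsilon(x)^2.\end{aligned}$$
We have $(\Lambda+\Lambda^0/2)\beta^2=\epsilon\kappa\dot x^2+2K\kappa_T\dot x$ up to a deterministic term. The terminal term in (3.2) is $\gamma\epsilon^2x_T^2$ plus an affine function of $x_T$. Let $g_0$ equal $\epsilon^2x_T^2$ plus the affine function that cancels all terms linear in $x_T$. Substituting (4.4) into (3.2) gives the stated formula.

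It remains to check convexity. The second derivative in $x$ of the expression defining $f_0$ is, almost everywhere,
$$\partial_x^2\phi+\epsilon^{-1}\big(-k\,\rho_t\cdot f'''(\zeta_t+\epsilon x)+2C_1\mathbf 1_{|x|>\epsilon^{-1/2}}\big).$$
For $|x|\le\epsilon^{-1/2}$, the bracket equals $b_t\big(-k\,\mathfrak m(f'''(\xi))+O(\sqrt\epsilon)\big)$. By (Dispersion), this is at least $c_1t$ for some $c_1>0$. The same bound holds for the other $x$ if $C_1$ is large. So the second derivative is bounded, and it is at least $2$ for small $\epsilon$. ∎

### 4.3 Estimates on the interaction

For any square-integrable process $x$, adapted or not, put
$$\mathcal Q(x)=\mathbb E\int\mathbb E_s\Big[\int_s^Tb_tx_t\,dt\Big]\,\mathbb E_s\Big[\int_s^Tx_t\,dt\Big]ds.$$
This is a bounded quadratic form in the market's forecasts of $x$. For a strategy $x$, put
$$\mathcal J(x)=\mathbb E\int(\kappa\dot x^2+\phi(t,x))\,dt+q\mathcal Q(x).$$

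**Lemma 4.2.** *With $C$ independent of $\epsilon$, the following hold.*

*(i) $\mathcal J_\epsilon(x)\ge\mathcal J(x)-C\sqrt\epsilon\|x\|^2$. If $|x|\le\epsilon^{-1/2}$, then $\mathcal J_\epsilon(x)\le\mathcal J(x)+C\sqrt\epsilon\|\dot x\|^2$.*

*(ii) On bounded sets, $\Phi$, $L$ and their derivatives in $(x,u)$ up to order two are bounded uniformly in $\epsilon$, and*
$$\Phi=x\,f''(\xi)^\circ+O(\epsilon),\qquad\partial_uL=kb_tx\,f'''(\xi)^\circ+O(\epsilon).$$
*At points of a bounded set, the first-order Taylor remainders of $\Phi$ and $L$ are at most $C(\delta x^2+|\delta x||\delta u|+\epsilon|\delta u|^2)$ for all increments $(\delta x,\delta u)$.*

*Proof.* (i) The first line of $L$ equals
$$k\,(\rho_tu)\cdot\int_0^1\epsilon^{-1}\big(f''(\zeta_t+\epsilon x+s\epsilon^2u)-f''(\zeta_t)\big)ds.$$
Note that $|x|\min(1,\epsilon|x|)\le2\sqrt\epsilon|x|+2\Upsilon(x)$. With $e=\epsilon|u|+\sqrt\epsilon|x|+\Upsilon(x)$, Taylor's formula gives
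$$|\Phi-xf''(\xi)^\circ|\le Ce,\qquad|L-kb_tx\,f'''(\xi)\cdot u|\le C(|x|+|u|)e.$$
Hence $u$ is within $C(\sqrt\epsilon\|x\|+\|\Upsilon(x)\|)$, in $\mathbb H^2$, of
$$u^0_t=-f''(\xi)^\circ\int_0^t\mathbb E_s\Big[\int_s^Tx_r\,dr\Big]ds.$$
By Fubini's theorem and the choice of $k$, $\mathbb E\int kb\,x\,f'''(\xi)\cdot u^0dt=q\mathcal Q(x)$. Thus
$$\Big|\mathbb E\int L\,dt-q\mathcal Q(x)\Big|\le C\|x\|\big(\sqrt\epsilon\|x\|+\|\Upsilon(x)\|\big).$$
Young's inequality absorbs the last term into $\epsilon^{-1}\|\Upsilon(x)\|^2$, and (i) follows.

(ii) All second derivatives of $\Phi$ are $O(\epsilon)$ globally. For the first line of $L$, the global bounds are $\partial_{xx}=O(\epsilon|u|)$, $\partial_{xu}=O(1)$ and $\partial_{uu}=O(\epsilon)$. Expanding first in $u$ and then in $x$ gives the remainder bound. The second line is $x$ times a function whose first and second derivatives are $O(\epsilon)$ globally, so its remainder is $O(\epsilon(\delta x^2+|\delta u|^2))$. The other claims follow by direct differentiation. ∎

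## 5 Martingales as equilibrium prices

**Theorem 5.1.** *Assume (Dispersion). Let $M$ be a square-integrable martingale on $[0,1]$, on a filtered probability space with separable $L^2$, and let $\eta>0$. There are a noise-free market, with $\Lambda^0=0$ and constant $l$, and a number $\delta>0$ with the following properties.*

*(i) The price of every weak equilibrium satisfies $\mathsf d(\varpi,M)<\eta$.*

*(ii) Add noise $\sigma$ and a cost shock $c^0$ with $|\sigma|+\|c^0\|_*\le\delta$. Then on any basis, the price of every $\delta$-optimal strategy satisfies $\mathsf d(\varpi,M)<\eta$.*

Weak equilibria exist by Theorem 3.1(i). By Theorem 3.1(ii), there are also arbitrarily small cost shocks for which the market has a unique strong equilibrium. Its price is then within $\eta$ of $M$.

The proof uses martingales on finite binary trees. Each interior node has a splitting time in $(0,1)$, increasing along branches, and two children of positive probability. Each node has a value, and a parent's value is the conditional mean of its children's values. The martingale $\hat M_t$ is the value of the current node, and the filtration records that node.

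While a node is occupied, $\int_0^t\hat M_s\,ds$ is affine in $t$; its graph lies on the *line* of the node. The tree is *regular* if incomparable nodes have different values and no three pairwise incomparable nodes have concurrent lines. By Lemma A.1, we can fix a regular tree with $\mathsf d(-\hat M,M)<\eta/4$.

*Proof of Theorem 5.1.*

**First step: the graph of the tree.** Continue each path $\int_0^t\hat M_s\,ds$ beyond $t=1$ with its last slope. Let $\Gamma\subset[0,\infty)\times\mathbb R$ be the union of these paths. Choose a finite grid $0=t_0<t_1<\dots$, with last point $S>1$. It should contain $1$, all splitting times, and all positive times at which lines of incomparable nodes meet.

Over each open grid interval, and over $(S,\infty)$, $\Gamma$ consists of disjoint *edges*. By regularity, at most two edges leave any point to the right. Let $\mathcal P$ be the finite set of continuous paths in $\Gamma$ starting at $0$. Such a path may switch branches at a crossing. For $P\in\mathcal P$, let $m=m(P)$ be its slope after $S$.

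Let $H$ be large. In this proof, $C$ does not depend on $H$, while $C_H$ may. To each $P\in\mathcal P$ associate
$$p_t=P_{t\wedge1+H(t-1)^+},\qquad0\le t\le T.$$
Take $\kappa=1$, so that $b_t=t$. Take $q=q_0/H^2$, where $q_0$ is chosen so that
$$w(s)=q_0\int_s^T(t-1)^+dt\int_s^Tt(t-1)^+dt$$
equals $1$ on $[0,1]$. Since $p_t=Hm(t-1)^++O(1)$, any random element $P$ of $\mathcal P$ satisfies
$$q\mathcal Q(p)=\mathbb E\int w(s)(\mathbb E_sm)^2ds+O(1/H).\tag{5.1}$$

Define
$$\ell(P)=\int_0^1(\dot P^2-2m\dot P)\,ds+\int_1^S(\dot P-m)^2ds-m^2\int_1^Tw\,ds.$$
This equals $\int_0^S\dot P^2ds-2mP_S$ plus a fixed multiple of $m^2$. The last edge determines $m$ and $P_S$. Hence $\ell(P)$ is a sum of numbers attached to the edges of $P$. Completing the square in (5.1) gives
$$\begin{aligned}\mathbb E\ell(P)+q\mathcal Q(p)={}&\mathcal E(P)-2\,\mathbb E\int_0^1m(\dot P_s-\mathbb E_s\dot P_s)\,ds\\&-\mathbb E\int_1^Tw\,(m-\mathbb E_sm)^2ds+O(1/H),\end{aligned}\tag{5.2}$$
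where
$$\mathcal E(P)=\mathbb E\int_0^1(\dot P_s-\mathbb E_sm)^2ds+\mathbb E\int_1^S(\dot P_s-m)^2ds.$$

**Second step: the potential.** We construct a potential $\phi$ with two properties. First, $\int(\dot p^2+\phi(t,p))\,dt=\ell(P)$ for every $P\in\mathcal P$. Second, for each path $x\in H^1$ with $x_0=0$, some $P\in\mathcal P$ satisfies
$$\int(\dot x^2+\phi(t,x))\,dt\ge\ell(P)+\frac12\int(\dot x-\dot p)^2dt+H^3\int(x-p)^2dt-\frac1H.\tag{5.3}$$

Fix $t_*\in(0,t_1)$. Since $\ell$ is additive over edges, the first property holds for a sum $\phi_1$ of smooth bumps. Each bump meets only one time-changed edge and vanishes for $t\le t_*$.

Let $p^1,\dots,p^{n_0}$ correspond to the branches of the tree, and put
$$\phi_2(t,x)=\begin{cases}(x-p^1_t)^2,&t\le t_*,\\(1+x^2)^{1-n_0}\prod_j(x-p^j_t)^2,&t>t_*.\end{cases}$$
This function is nonnegative and vanishes exactly on the time-changed graph. It has a bounded second derivative in $x$ and grows like $x^2$. For $\lambda\ge1$, $\phi=\phi_1+\lambda\phi_2$ is a potential with the first property.

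Suppose that for arbitrarily large $\lambda$, some $x^\lambda$ violates (5.3) for all $P$. Since $\phi_2$ grows like $x^2$, the paths $x^\lambda$ are bounded in $H^1$, and $\int\phi_2(t,x^\lambda)\,dt\to0$. A subsequence converges, uniformly and weakly in $H^1$, to the path $p$ of some $P\in\mathcal P$. The left side of (5.3) is then at least $\ell(P)+\int(\dot x^\lambda-\dot p)^2dt+o(1)$. This is a contradiction, so (5.3) holds for large $\lambda$.

**Third step: a lower bound for every strategy.** Given a strategy $x$, let $P$ be the first element of $\mathcal P$, in a fixed order, that satisfies (5.3). Put $D=\|x-p\|$. The random path $P$ need not be adapted, but it is nearly so.

For $s\in[0,1]$ outside a set of measure $O(1/H)$, we have $\dot P_s=H(p_s-p_{s-1/H})$. For $s\ge1+S/H$, we have $m=p_s-p_{s-1/H}$. Replacing $p$ by the adapted process $x$ in these formulas gives
$$\mathbb E\int_0^1(\dot P_s-\mathbb E_s\dot P_s)^2ds\le C(H^{-1}+H^2D^2),\qquad\mathbb E\int_1^T(m-\mathbb E_sm)^2ds\le C(H^{-1}+D^2).$$
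Also $q|\mathcal Q(x)-\mathcal Q(p)|\le C(D+D^2)$. By (5.2) and (5.3),
$$\mathcal J(x)\ge\mathcal E(P)+\tfrac12\|\dot x-\dot p\|^2+H^3D^2-C(H^{-1/2}+HD+D^2).$$
For large $H$, the terms containing $D$ sum to at least $-C/H$.

Now take the market of Proposition 4.1, with $\epsilon\le H^{-2}$ small depending on $H$. Lemma 4.2(i) and the bound $\|x\|^2\le C_H(1+\|\dot x-\dot p\|^2)$ give
$$\mathcal J_\epsilon(x)\ge\mathcal E(P)+\tfrac14\|\dot x-\dot p\|^2-CH^{-1/2}.\tag{5.4}$$

**Fourth step: a good strategy.** On any basis, simulate the tree as follows. At a node with splitting time $\tau$, use $W_\tau-W_{\tau-1/H}$ to choose the child with the right probability. Let $P$ be the resulting branch and $x^*=p$. This strategy is adapted, and $\dot P_s=\mathbb E_sm$ on $[0,1]$ outside a set of measure $O(1/H)$. Both correction integrals in (5.2) vanish. By Lemma 4.2(i), after decreasing $\epsilon$,
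$$\mathcal J_\epsilon(x^*)\le C/H.\tag{5.5}$$

**Fifth step: identification of the price.** Let $H\to\infty$ along any sequence of bases and strategies with $\mathcal J_\epsilon(x)\le H^{-1/2}$. By (5.4), $\mathcal E(P)\to0$ and $\|\dot x-\dot p\|\to0$. By (4.3), $\varpi+\dot P\to0$ in $L^2(\Omega\times[0,1])$. We show that $\mathsf d(\dot P,\hat M)\to0$.

Let $t_n=1$, and let $\nu_j$ be the slope of $P$ on $(t_j,t_{j+1})$. Fix $j<n$ and $t\in(t_j,t_{j+1})$. There are $s<t<s'$ in this interval at which the $L^2$ norms of $\nu_j-\mathbb E_sm$ and $\nu_j-\mathbb E_{s'}m$ are $O(\sqrt{\mathcal E(P)})$. Martingale increments are orthogonal, so $\nu_j-\mathbb E_tm\to0$ in $L^2$. This has two consequences:

- Since the slopes take finitely many values, $F-\mathbb E_tF\to0$ for every function $F$ of $(\nu_0,\dots,\nu_j)$.
- If $j+1<n$, then $\mathbb E_t\nu_{j+1}-\nu_j\to0$.

At most two edges leave each point. So every function of $(\nu_0,\dots,\nu_{j+1})$ can be written as $F_0+F_1\nu_{j+1}$, where $F_0,F_1$ are functions of $(\nu_0,\dots,\nu_j)$. Its conditional expectation at time $t$ is therefore $F_0+F_1\nu_j+o(1)$.

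Backward induction gives, for each possible value $g$ of $(\nu_0,\dots,\nu_{n-1})$, functions $\pi_{g,j}$ depending only on $\Gamma$ such that
$$\mathbb P\big((\nu_0,\dots,\nu_{n-1})=g\,\big|\,\mathcal F_t\big)-\pi_{g,j}(\nu_0,\dots,\nu_j)\to0\quad\text{in }L^2,\qquad t_j<t<t_{j+1}.$$
The tree itself, with its own filtration, has $\mathcal E=0$. So the $\pi_{g,j}$ are its conditional probabilities. Taking $j=0$, where $\nu_0$ is constant, shows that the law of $\dot P$ on $[0,1]$ converges in total variation to that of $\hat M$. Couple the two paths so that they agree with probability tending to one. The last display then gives $\mathsf d(\dot P,\hat M)\to0$.

**Sixth step: conclusion.** We can thus fix $H$ so large that, on every basis, $\mathcal J_\epsilon(x)\le H^{-1/2}$ implies $\mathsf d(\varpi,M)<\eta/2$. We also require the bound in (5.5) to be less than $H^{-1/2}/2$. This proves (i).

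For (ii), the market is now fixed. By Lemma 3.1, the perturbation changes the price of any $\beta$ by at most $C\delta$ in $\mathbb H^2$, and its cost by at most $C\delta\|\beta\|$, where $C$ now depends on the market. By coercivity, $\delta$-optimal strategies are bounded in $\mathbb H^2$. Their unperturbed cost therefore exceeds that of $x^*$ by at most $C\delta$. For small $\delta$ they satisfy $\mathcal J_\epsilon\le H^{-1/2}$, and (ii) follows. ∎

## 6 Non-existence in the Brownian filtration

Put $\tau=T/2$.

**Theorem 6.1.** *Assume (Dispersion). There is a noise-free market, with $\Lambda^0$ and $l$ constant on each side of $\tau$, that has no strong equilibrium.*

*In every weak equilibrium of this market, the strategy and the price are deterministic before $\tau$. After $\tau$ they follow one of two fixed, distinct paths. Each path has conditional probability $1/2$ given $\mathcal F_t$, for every $t<\tau$. The infimum of $J$ on the Brownian basis equals the weak value.*

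*Proof.* Take $q=1$, $\kappa=\kappa_-$ on $[0,\tau)$ and $\kappa=\kappa_+$ on $[\tau,T]$, where $\kappa_-\ge\kappa_+\ge1$. Then $(t-\tau)^+\le b_t\le t$. We choose $\kappa_+$ first, then $\kappa_-$, then $\epsilon$. The constants $C$ and $c_2$ below depend on none of them.

**First step: the two branches.** Put $h=10^{-5}T$ and
$$\bar x_t=(t-\tau)^+-\vartheta\big((t-T+h)^+\big)^2,$$
where $\vartheta$ is determined by $\kappa_+\dot{\bar x}_T+\gamma_\epsilon\bar x_T=0$. As $\epsilon\to0$, $\vartheta h\to1/2$. So we may assume $0<\vartheta h\le3/4$, $|\dot{\bar x}|\le1$ and $\bar x_t\ge(t-\tau)^+/2$.

Let $\hat x^\pm=\pm\bar x$. On the two-point space on which a fair sign is revealed at time $\tau$, let $\hat u^\pm,\hat\Xi^\pm$ be given by (4.2). On the same space, solve the linear adjoint equation
$$r_0=0,\qquad\dot r_t=-\mathbb E_t[\Theta_t],\qquad\Theta_t=\epsilon\gamma r_T+\int_t^T\big(\partial_uL+(\partial_u\Phi)^\top r\big)ds.$$
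Derivatives are evaluated along the branches, and $r$ takes values in $\{\mathfrak m=0\}$. This equation is also a contraction, and all these processes are bounded.

Let $[\Xi]=\frac12(\hat\Xi^+_\tau-\hat\Xi^-_\tau)$ and $[\Theta]=\frac12(\Theta^+_\tau-\Theta^-_\tau)$. Then
$$\dot{\hat u}^\pm_t+\hat\Xi^\pm_t=\pm[\Xi]\mathbf 1_{t<\tau},\qquad\dot r^\pm_t+\Theta^\pm_t=\pm[\Theta]\mathbf 1_{t<\tau}.\tag{6.1}$$
By Lemma 4.2(ii) and the choice of $k$,
$$-[\Xi]\cdot[\Theta]=\int\bar x\,dt\int b\,\bar x\,dt+O(\epsilon)\ge4c_2>0.\tag{6.2}$$
Put $G^\pm=\partial_xL+r^\pm\cdot\partial_x\Phi$ along the branches. The branches agree up to $\tau$ and have bounded speeds. Hence $|G^+_t-G^-_t|\le C(t-\tau)^+$.

**Second step: the interaction term.** Let $x$ be any strategy on any basis. Let $\varsigma=1$ if $x_T\ge0$, and $\varsigma=-1$ otherwise. Put $\pi_t=\mathbb E_t\varsigma$. Write $\delta x=x-\hat x^\varsigma$, $\delta u=u-\hat u^\varsigma$ and $\delta\Xi=\Xi-\hat\Xi^\varsigma$, and define
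$$U^2=\mathbb E\int_0^\tau\pi_t^2\,dt,\qquad V^2=\mathbb E\int_\tau^T(\varsigma-\pi_t)^2dt,\qquad D=\|\delta x\|.$$
Thus $U$ measures early revelation of the sign, and $V$ measures late revelation.

By (4.2) and (6.1),
$$\delta\dot u_t=-\mathbb E_t\delta\Xi_t+\begin{cases}-\pi_t[\Xi],&t<\tau,\\\hat\Xi^\varsigma_t-\mathbb E_t\hat\Xi^\varsigma_t,&t>\tau.\end{cases}\tag{6.3}$$
Also $\|\delta\Xi\|\le C(D+\epsilon\|\delta\dot u\|)$. Therefore
$$\|\delta\dot u\|\le C(U+V+D),\qquad\|\delta\Xi\|\le C(D+\epsilon U+\epsilon V).$$

Expand $L+r^\varsigma\cdot\Phi$ around the branch $\varsigma$, path by path, and use (6.1). With $\hat L^\pm$ the value of $L$ along the branches, this gives
$$\int(L-\hat L^\varsigma-G^\varsigma\delta x)\,dt=\varsigma[\Theta]\cdot\delta u_\tau-\int\dot r^\varsigma\cdot(\delta\dot u+\delta\Xi)\,dt+\mathcal R.$$
By Lemma 4.2(ii), $\mathbb E|\mathcal R|\le C(\epsilon U^2+UD+V^2+D^2)$.

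Before $\tau$, $\delta\dot u$ is adapted. By (6.3), the first term on the right has expectation $-[\Xi]\cdot[\Theta]U^2+O(U\|\delta\Xi\|)$.

For the second term, use
$$\delta\dot u_t+\delta\Xi_t=\Xi_t-\mathbb E_t\Xi_t-\varsigma[\Xi]\mathbf 1_{t<\tau}.$$
On $[0,\tau)$, $\dot r$ is deterministic, so this interval contributes $r_\tau\cdot[\Xi]\,\mathbb E\varsigma$. For $t>\tau$,
$$\mathbb E\big[\dot r^\varsigma_t\cdot(\Xi_t-\mathbb E_t\Xi_t)\big]=\tfrac12(\dot r^+_t-\dot r^-_t)\cdot\mathbb E\big[(\varsigma-\pi_t)(\hat\Xi^\varsigma_t+\delta\Xi_t)\big].$$
So $(\tau,T]$ contributes $O(V^2+V\|\delta\Xi\|)$. Altogether,
$$\begin{aligned}\mathbb E\int(L-\hat L^\varsigma-G^\varsigma\delta x)\,dt={}&r_\tau\cdot[\Xi]\,\mathbb E\varsigma-[\Xi]\cdot[\Theta]\,U^2\\&+O(\epsilon U^2+UD+V^2+D^2).\end{aligned}\tag{6.4}$$

**Third step: the potential.** We take $\phi=\phi_1+\phi_2$. The part $\phi_1$ rewards both branches. Let $\psi$ be smooth and even, with $\psi(x)\le|x|$ and equality for $|x|\ge T/10$. Put
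$$\phi_1(t,x)=-w_t\psi(x),\qquad w=4\kappa_+\vartheta\,\mathbf 1_{[T-h,T]}.$$
Then $w=-2\kappa_+\ddot{\bar x}$ on $(\tau,T]$, and $\int w\,dt\le3\kappa_+$. Let $\mathcal B(x)=\int(\kappa\dot x^2+\phi_1)\,dt+\gamma_\epsilon x_T^2$. We claim that, path by path,
$$\mathcal B(x)\ge\mathcal B(\bar x)+\frac12\int\kappa\,\delta\dot x^2dt-2\kappa_+\varsigma x_\tau.\tag{6.5}$$
By symmetry, take $\varsigma=1$. Use $\phi_1\ge-wx-2wx^-$, where $x^-=\max(-x,0)$, and integrate by parts. This gives
$$\mathcal B(x)\ge\mathcal B(\bar x)+\int\kappa\,\delta\dot x^2dt-2\kappa_+x_\tau-2\int wx^-dt.$$
Put $R^2=\int\delta\dot x^2dt$. Suppose $x_t<0$ for some $t\ge T-h$. Then $|\delta x_t|\ge T/8$, so $R\ge\sqrt T/8$. Since $x_T\ge0$,
$$x_t^-\le x_T-x_t\le h+\sqrt h\,R\le R^2/12.$$
Hence $2\int wx^-dt\le\kappa_+R^2/2$, which proves (6.5).

The part $\phi_2$ cancels the first-order terms in (6.4). For $t\le\tau$, put $\phi_2=x^2-G^+_tx$. For $t>\tau$, put
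$$\phi_2=-\frac{G^+_t+G^-_t}2\,x-\frac{G^+_t-G^-_t}{4\bar x_t}\,x^2+\mu\,\mathbf 1_{t\ge3T/4}\,\chi(x),$$
where $\chi$ is smooth, vanishes for $x\le0$ and equals $1$ for $x\ge T/10$. Then $\partial_x\phi_2(t,\hat x^\pm_t)=-G^\pm_t$. Choose the constant $\mu$ so that
$$\int\big(\phi_2(t,\hat x^\pm)+\hat L^\pm\big)dt\pm r_\tau\cdot[\Xi]$$
has the same value for both signs. Call this value $J^*-\mathcal B(\bar x)$.

We have $|\mu|\le C$ and $|\partial_x^2\phi_2|\le C$. So $\phi$ is a potential with $t_*=T/4$ and with bounds independent of $\epsilon$. Proposition 4.1 therefore applies for small $\epsilon$.

**Fourth step: conclusion.** Since $\mathbb E[\varsigma x_\tau]=\mathbb E\int_0^\tau\pi_t\dot x_t\,dt$,
$$2\kappa_+\mathbb E[\varsigma x_\tau]\le\frac{\kappa_-}4\,\mathbb E\int_0^\tau\dot x^2dt+\frac{4\kappa_+^2}{\kappa_-}U^2.$$
On $(\tau,3T/4)$ we have $\delta\dot x=\dot x-\varsigma$ with $\dot x$ adapted, so $\mathbb E(\varsigma-\pi_t)^2\le\mathbb E\,\delta\dot x_t^2$ there. The left side is nonincreasing in $t$. Hence $V^2\le2\|\delta\dot x\|^2$. Also $D\le T\|\delta\dot x\|$.

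Combining these bounds with (6.2), (6.4) and (6.5) gives
$$\mathcal J_\epsilon(x)\ge J^*+\Big(2c_2-\frac{4\kappa_+^2}{\kappa_-}\Big)U^2+\Big(\frac{\kappa_+}4-C\Big)\|\delta\dot x\|^2.$$
Choose $\kappa_+$ and then $\kappa_-$ so that both coefficients are positive.

Conversely, let $x=\varsigma\bar x$ with $\varsigma$ an $\mathcal F_\tau$-measurable sign. Then $V=D=0$, and (6.4) gives $\mathcal J_\epsilon(x)\le J^*+CU^2$ when $\epsilon$ is small enough that $\Upsilon(\bar x)=0$. An independent fair sign revealed at $\tau$ has $U=0$. On the Brownian basis, the sign of one coordinate of $W_\tau-W_{\tau-h'}$ has $U^2\le h'$, for any small $h'>0$. So both infima equal $J^*$.

A strategy attains $J^*$ if and only if $x=\varsigma\bar x$, with $\pi_t=0$ for $t<\tau$ and $\pi_t=\varsigma$ for $t\ge\tau$. In that case $u=\hat u^\varsigma$, so the price is determined by $\varsigma$. The two price paths are distinct by (4.3). The martingale $\pi$ jumps at $\tau$, which is impossible on the Brownian basis. ∎

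## 7 The dichotomy and the mean field model

**Corollary 7.1.** *Fix $N\ge2$, $T>1$, $\gamma>0$ and $f$ satisfying (Minor). The following are equivalent.*

*(a) $f$ is quadratic.*

*(b) Every noise-free market has a strong equilibrium.*

*(c) In every noise-free market, all weak equilibrium prices are deterministic.*

*(d) Some square-integrable martingale, taken with its natural filtration, is not a $\mathsf d$-limit of weak equilibrium prices of noise-free markets.*

*Proof.* If (a) holds, Theorem 3.1(iii) gives (b) and (c). It also gives (d), because Brownian motion is at positive distance from the set of deterministic paths. If (a) fails, Lemma 4.1 and Theorems 5.1 and 6.1 show that (b), (c) and (d) all fail. ∎

**Remark 7.1 (on the mean field model).** In the mean field model of [15, Section 4], take no idiosyncratic Brownian noise, and let the initial position be uniformly distributed on the list $\xi^1,\dots,\xi^N$. Conditional expectation given the common information is then $\mathfrak m$. The clearing equations are (3.1), and the major agent's cost is $J$. Theorems 5.1 and 6.1 and Corollary 7.1 therefore hold in that model too, with any added noise in Theorem 5.1(ii) taken to be common. By Lemma 4.1, a two-point initial law suffices.

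**Remark 7.2 (on the ingredients).** Market power, a non-quadratic cost and unequal inventories act together. Without a major agent, a noise-free market has a deterministic price, by Lemma 3.1. If all $\xi^i$ are equal, then $A^\circ=0$ and $J$ is the expectation of a functional of the path, so randomization gains nothing. We do not know whether a strong equilibrium always exists when all positions, including the major agent's, are subject to nondegenerate noise.

## Appendix A. Approximation by regular trees

**Lemma A.1.** *Every square-integrable martingale $M$ on $[0,1]$, on a filtered space with separable $L^2$, is a $\mathsf d$-limit of martingales on regular binary trees.*

*Proof.* Let $(\mathcal G_t)$ be the filtration. For each dyadic $r$, choose a sequence of sets generating $\mathcal G_r$ up to null sets. Let $\mathcal G^n_t$ be generated by the first $n$ sets for all $r\in2^{-n}\mathbb N$ with $0<r\le t$ and $r<1$. These are finite, piecewise constant filtrations.

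By separability, $\mathcal G_{t-}=\mathcal G_t$ up to null sets for all but countably many $t$. So $\mathcal G^n_t$ increases to $\mathcal G_t$ for almost every $t$. By martingale convergence, $M^n_t=\mathbb E[M_1|\mathcal G^n_t]$ converges to $M$ in $L^2(\Omega\times[0,1])$. Approximating the path $M$ by a finitely valued random variable also gives
$$\mathbb E\,\mathcal W\big(\mathcal L(M|\mathcal G^n_t),\mathcal L(M|\mathcal G_t)\big)\to0$$
for almost every $t$. By dominated convergence, $\mathsf d(M^n,M)\to0$.

Replace each split of an atom by successive binary splits within a short time interval. This changes the bounded martingale and its filtration only on a small set of times, so it moves $M^n$ little in $\mathsf d$. The same is true of small changes in the leaf values and splitting times.

Write $\mu_{\mathsf v}$ for the value of node $\mathsf v$. Incomparable nodes have disjoint sets of leaves, so their values differ for generic leaf values. Fix such values. The line of $\mathsf v$ is $\mu_{\mathsf v}t-e_{\mathsf v}$, where
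$$e_{\mathsf v}=\sum_{\mathsf z}\tau_{\mathsf z}(\mu_{\mathsf z'}-\mu_{\mathsf z}).$$
The sum is over strict ancestors $\mathsf z$ of $\mathsf v$, $\tau_{\mathsf z}$ is the splitting time, and $\mathsf z'$ is the child of $\mathsf z$ leading to $\mathsf v$. If three lines are concurrent, then
$$(\mu_{\mathsf v}-\mu_{\mathsf w})e_{\mathsf u}+(\mu_{\mathsf w}-\mu_{\mathsf u})e_{\mathsf v}+(\mu_{\mathsf u}-\mu_{\mathsf v})e_{\mathsf w}=0.$$
Let $\mathsf u,\mathsf v,\mathsf w$ be pairwise incomparable, with last common ancestor $\mathsf z$. After relabeling, $\mathsf u$ and $\mathsf v$ descend from one child $\mathsf z'$, and $\mathsf w$ from the other child $\mathsf z''$. The coefficient of $\tau_{\mathsf z}$ in the equation is $(\mu_{\mathsf v}-\mu_{\mathsf u})(\mu_{\mathsf z'}-\mu_{\mathsf z''})\ne0$. Generic splitting times therefore make the tree regular. ∎
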